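# What Majorities of Partial Lexicographic Preference Trees Can Express

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which preferences can be produced by a majority vote among any number of *partial lexicographic preference trees* (PLP-trees), and how many trees are needed. A set of comparisons can be produced exactly when, for every subcube, the comparisons between its opposite corners are linearly separable. This leads to polynomial-time learning algorithms for forests from four of the six classes of PLP-trees, including both classes for which learning one tree is NP-complete. For the two classes with fixed preferences, where one tree is easy to learn, learning a forest is NP-complete. Over $p$ binary issues, the worst-case number of trees is $p^{(1/2+o(1))p}$ for the first four classes. With fixed preferences it is doubly exponential: $2^{2^{(1+o(1))p}}$ if importance is unconditional, and $2^{3^{(1+o(1))p}}$ if it is conditional.

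## Introduction

A lexicographic agent compares two outcomes by the most important issue on which they differ. Models of such agents include lexicographic strategies (Schmitt and Martignon 2006), LP-trees (Booth et al. 2010) and PLP-trees (Liu and Truszczynski 2015). Liu and Truszczynski divided PLP-trees into six classes and studied the complexity of fitting one tree of each class to a set of examples.

Several such models can be combined by voting. Yaman et al. (2008) let the lexicographic models consistent with the data vote. Liu and Truszczynski (2016; 2019) introduced PLP-forests and found experimentally that they predict better than single trees. Lang, Mengin, and Xia (2018) studied winner determination for voters given by LP-trees. To our knowledge, it has not been asked what a forest can express when the number of trees is unlimited.

For unrestricted voters the answer is classical. Every tournament on $n$ alternatives is a majority relation (McGarvey 1953), and $\Theta(n/\log n)$ voters are needed in the worst case (Stearns 1959; Erdős and Moser 1964). Hollard and Le Breton (1996) proved an analogue of McGarvey's theorem for separable preferences. Nehring and Pivato (2011) studied the question, and the number of voters, in judgement aggregation.

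We show that McGarvey's theorem fails for PLP-trees and find the exact condition that replaces it. For each of the six classes, we then determine the complexity of learning a forest and the number of trees required. The largest forests arise when all voters agree on the better value of every issue and disagree only about importance. With $n=2^p$ outcomes, a majority relation of lexicographic strategies may need $2^{n^{1-o(1)}}$ voters. We also prove the conjecture of Liu and Truszczynski (2015) that learning a single *UI-CP* tree is NP-complete, which completes the comparison between trees and forests.

The next section defines forests and the problems we study. The two sections after it treat the classes without and with fixed preferences. The last section collects the results.

## PLP-Trees and Forests

An *outcome* is a vector in $\{0,1\}^p$, whose coordinates are called *issues*. A *PLP-tree* is a binary decision tree in which no issue is tested twice on a path and every internal node carries a preference, $1>0$ or $0>1$. Two outcomes are ordered by the preference at the node where their paths separate. They are equivalent if they reach the same leaf. We set $s_T(\alpha,\beta)$ to $1$, $-1$ or $0$ according as $T$ prefers $\alpha$, prefers $\beta$, or is indifferent.

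A *forest* is a finite multiset of PLP-trees. Its *margin* on $(\alpha,\beta)$ is $\sum_T s_T(\alpha,\beta)$. The forest declares $\alpha\succ\beta$ if the margin is positive and $\alpha\approx\beta$ if it is zero.

For example, consider the comparisons
$$111\succ000,\qquad 100\succ011,\qquad 010\succ101,\qquad 001\succ110. \tag{1}$$
They involve eight distinct outcomes, so some total order satisfies them. However, a nonempty tree decides all four at its root and agrees with exactly two. The four margins of any forest therefore sum to zero, and no forest satisfies (1).

### Classification of Forests

We use the classes of Liu and Truszczynski (2015). The letters *UI* and *CI* stand for unconditional and conditional importance. The letters *FP*, *UP* and *CP* stand for fixed, unconditional and conditional preferences. We read the classes inclusively, so conditioning is allowed but never required.

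- *CI-CP* contains all PLP-trees.
- In a *CI-UP* tree, nodes with the same issue have the same preference.
- In a *CI-FP* tree, every preference is $1>0$.
- A *UI-CP* tree is *collapsible*: some ordering of the issues is respected by every path.
- *UI-UP* and *UI-FP* trees are the *CI-UP* and *CI-FP* trees in which all paths test the same sequence of issues.

A *$K$-forest* is a forest of trees from class $K$.

### Passive Learning

An *example* is a statement $\alpha\succ\beta$ (a *strict* example) or $\alpha\approx\beta$, where $\alpha\ne\beta$. Throughout, $\mathcal E$ is a set of $m$ examples. A tree or forest is *consistent* with $\mathcal E$ if it satisfies all of them.

**Definition 1.** CONSLEARN for $K$-forests asks whether a given set $\mathcal E$ is consistent with some $K$-forest.

**Definition 2.** $N_K(p)$ is the least $N$ such that every example set over $p$ issues that is consistent with a $K$-forest is consistent with one of at most $N$ trees, counted with multiplicity.

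## Learning UP and CP Forests

### The CONSLEARN Problem

A *face* is a set of outcomes obtained by fixing some issues. The other issues are *free*, and their number is the *dimension* of the face. The face *spanned* by $\alpha$ and $\beta$ is the smallest one containing both. Its free issues form the *difference set* of the pair.

Let $\mathcal E_F$ consist of the examples spanning the face $F$, and $\mathcal E_D$ of those with difference set $D$. An example set is *linear* if some $w\in\mathbb R^p$ has $w\cdot(\alpha-\beta)>0$ on its strict examples and $w\cdot(\alpha-\beta)=0$ on the others.

For a face $C$ and an issue $i$ free in $C$, let $v_{C,i}(\alpha,\beta)$ be $\alpha_i-\beta_i$ if $\alpha,\beta\in C$, and $0$ otherwise. Part (b) below adapts McGarvey's device of two voters who almost cancel.

**Proposition 1.**
*(a) For every PLP-tree $T$, the function $s_T$ is a sum of functions $\pm v_{C,i}$.*
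*(b) Each function $\pm v_{C,i}$ is the margin of two trees that are both UI-CP and CI-UP and have at most $p$ internal nodes each.*

*Proof.* (a) The outcomes reaching an internal node form a face $C$. If the node tests $i$, assign it $v_{C,i}$ for the preference $1>0$ and $-v_{C,i}$ otherwise. On a given pair, only the node where the paths separate makes a nonzero contribution.

(b) Test the fixed issues of $C$ one after another, ending in a leaf as soon as a value disagrees with $C$. Take one copy of this tree with all preferences $1>0$ and one with all preferences $0>1$. Their votes cancel. In the first copy, replace the leaf reached by $C$ with a node testing $i$ with the desired preference. □

---

**Algorithm 1:** *learnForest*

**Input:** an example set $\mathcal E$
**Output:** a forest consistent with $\mathcal E$, with multiplicities in binary, or FAILURE

For each face $F$ with $\mathcal E_F\neq\emptyset$, in order of decreasing dimension:

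1. Find an integer vector $w^F$ showing that $\mathcal E_F$ is linear. If there is none, return FAILURE.
2. For each $i$ free in $F$, set $y^F_i=w^F_i-\sum_C y^C_i$, summing over the processed faces $C\supsetneq F$.
3. For each $i$ free in $F$, add $|y_i^F|$ pairs of trees with total margin $y^F_i v_{F,i}$.

Return the forest.

---

**Theorem 2.** *For each $K\in\{\text{UI-CP},\text{CI-UP},\text{CI-CP}\}$, a $K$-forest consistent with $\mathcal E$ exists if and only if every $\mathcal E_F$ is linear. A consistent UI-UP forest exists if and only if every $\mathcal E_D$ is linear. In all four cases* CONSLEARN *is in P, and a consistent forest can be computed in polynomial time if one exists.*

*Proof.* On pairs spanning $F$, the function $v_{C,i}$ equals $\alpha_i-\beta_i$ if $C\supseteq F$ and vanishes otherwise. By Proposition 1(a), the margin of any forest on these pairs is a linear function of $\alpha-\beta$. This proves necessity.

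If every $\mathcal E_F$ is linear, Algorithm 1 returns a forest. Its margin on an example spanning $F$ is
$$\sum_{i\text{ free in }F}(\alpha_i-\beta_i)\sum_{C\supseteq F}y_i^C=w^F\cdot(\alpha-\beta),$$
so it is consistent with $\mathcal E$. Step 1 is a linear program followed by clearing denominators. There are at most $m$ rounds, so every $|y^F_i|$ is at most $2^m$ times the largest absolute weight found in step 1. All numbers thus have polynomially many bits.

A *UI-UP* tree decides all pairs with difference set $D$ by its first issue in $D$, or ties them all. Hence every $\mathcal E_D$ must be linear. Conversely, let $i\in D$. Take two trees testing the issues outside $D$ in the same sequence with opposite preferences, and append $i$ to one of them. Their margin is $\pm(\alpha_i-\beta_i)$ on pairs whose difference set lies in $D$, and zero on other pairs. Algorithm 1 now applies with difference sets in place of faces. □

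Thus three of the classes have equally expressive forests. For *CI-UP* this depends on the trees being partial. If every path tested every issue, each tree would vote the same way on $(11,01)$ as on $(10,00)$, and so would the forest.

**Corollary 3.** *The following hold for UI-CP, CI-UP and CI-CP forests.*

*(a) They represent every preorder given by a utility polynomial of degree at most two. This fails for degree three.*

*(b) Their VC dimension, the largest number of pairs that they can strictly orient in all possible ways, is $p3^{p-1}$.*

*(c) Fix $\varepsilon>0$ and choose a total order on outcomes uniformly at random. With probability tending to 1 as $p\to\infty$, no forest agrees with it on more than a fraction $1/2+\varepsilon$ of all pairs.*

*Proof.* (a) For a quadratic $f$ we have $f(\alpha)-f(\beta)=\nabla f\big(\frac{\alpha+\beta}2\big)\cdot(\alpha-\beta)$, and the midpoint depends only on the face spanned. The cubic $\prod_{i=1}^3(2\alpha_i-1)$ gives (1).

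(b) By Theorem 2, all orientations are possible exactly when the vectors $\alpha-\beta$ belonging to each face are linearly independent. The maximum is the sum of the dimensions of all faces, which is $p3^{p-1}$.

(c) A face of dimension $d\geq p/3$ is spanned by $2^{d-1}$ disjoint pairs. Their orientations are independent fair coins. Linear functions produce $2^{O(p^2)}$ sign patterns on them. By Hoeffding's inequality, the probability that some pattern agrees on more than a fraction $(1+\varepsilon)/2$ is at most $2^{O(p^2)}\exp(-\varepsilon^22^{d-2})$. Take a union bound over at most $3^p$ faces. Only a fraction $o(1)$ of all pairs span faces of dimension below $p/3$. □

### The Number of Trees

We use a theorem of Alon and Vũ (1997), which extends one of Håstad (1994). For every $n$ there is a threshold function $f(z)=\operatorname{sgn}(a_0+\sum_i a_iz_i)$ from $\{\pm1\}^n$ to $\{\pm1\}$ such that every integer representation of $f$ has a coefficient of absolute value at least $n^{(1/2-o(1))n}$.

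**Theorem 4.** *For each class $K$ in $\{UI,CI\}\times\{UP,CP\}$, we have $N_K(p)=p^{(1/2+o(1))p}$.*

*Proof.* (Upper bound) Write the strict inequalities for $w^F$ as $w\cdot(\alpha-\beta)\ge1$. All entries of this system lie in $\{0,\pm1\}$. Cramer's rule and Hadamard's inequality, applied to a basic solution, give an integer solution with $|w_i^F|\le p^{p/2}$.

Run Algorithm 1 on all faces, taking $w^F=0$ when $\mathcal E_F=\emptyset$. The faces containing $F$ form a Boolean lattice, so Möbius inversion gives
$$y_i^F=\sum_{C\supseteq F}(-1)^{\dim C-\dim F}w_i^C .$$
The forest has at most $2p\,6^p p^{p/2}$ trees. The same argument applies to difference sets.

(Lower bound) Take $f$ as above with $n=p-1$. For each $z$, orient the pair with $\alpha-\beta=(1,z)$ according to $f(z)$. These examples form a linear set, so all four classes have consistent forests. Every nonempty tree decides them at its root. A consistent forest of $N$ trees therefore gives an integer representation of $f$ with coefficients of absolute value at most $N$. □

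### Comparison with a Single Tree

Deciding whether one *CI-UP* tree is consistent with $\mathcal E$ is NP-complete (Liu and Truszczynski 2015, building on Booth et al. 2010). We now settle the case that they left open.

**Theorem 5.** *Deciding whether a single UI-CP tree is consistent with $\mathcal E$ is NP-complete.*

*Proof.* (Membership) Replace a node by a leaf unless both outcomes of some example reach it. This preserves consistency and collapsibility and leaves at most $mp$ internal nodes. Guess such a tree and an ordering of the issues.

(Hardness) The NP-complete *betweenness* problem (Opatrny 1979) asks for an ordering of a set $V$ in which, for each given triple $(a,b,c)$, the element $b$ lies between $a$ and $c$. A *requirement* $R=(P,Q)$ says that some element of $P$ precedes some element of $Q$. Each triple amounts to the two requirements $(\{b\},\{a,c\})$ and $(\{a,c\},\{b\})$.

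The issues are the elements of $V$ and a selector $s_R$ for each requirement. Writing an outcome as its set of issues with value 1, we take the examples
$$P\cup\{s_R\}\succ Q\cup\{s_R\},\qquad Q\cup\{s_R\}\succ\{s_R\}.$$

Given a valid ordering, test the selectors one after another until some $s_R$ has value 1. Choose $x\in P$ preceding some $y\in Q$. Test $x$, and if it is 0, test $y$. With all preferences $1>0$, this tree is collapsible and consistent.

Conversely, follow the path of $\{s_R\}$ in a consistent collapsible tree. By the second example, the path meets $Q$, and its first issue $y\in Q$ has preference $1>0$. Some $x\in P$ must occur earlier, since otherwise $y$ decides the first example wrongly. So an ordering respected by all paths meets every requirement. □

## Learning FP Forests

With fixed preferences, a vote cannot be cancelled by reversing a tree, and different faces interact. We show that strict examples can then enforce a whole system of inequalities, up to an error that we control. Both lower bounds of this section follow from that.

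### Enforcing Inequalities

Fix constants $\kappa\in\{1,2\}$ and $h\ge1$, and put $b=(\kappa+1)h$ and $k=\kappa h$. Let $M$ be a union of disjoint *blocks* $B_1,\dots,B_\ell$ of $b$ issues each. A *context* is a map $\gamma:M\to\{0,\dots,\kappa-1\}$. We regard it as an outcome by giving all other issues value 0. For $\kappa=1$ there is only one context.

A *list* is a sequence of distinct issues. A *profile* of size $N$ assigns a multiset of $N$ lists to each context. For $i\in D$, let $g_i^\gamma(D)$ count the lists of context $\gamma$ whose first element in $D$ is $i$. We require of a profile that
$$g_i^\gamma(D)=g_i^{\gamma'}(D)\quad\text{whenever $\gamma$ and $\gamma'$ agree on }M\setminus D. \tag{2}$$
A forest defines a profile, in which each tree contributes the list of issues on the path of $\gamma$. Removing issues other than $i$ from $D$ cannot decrease $g_i^\gamma(D)$.

These are the first-choice counts of random utility theory (Block and Marschak 1960; Falmagne 1978). There the choice frequencies are observed, whereas our examples reveal only signs of certain sums.

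A *form* is an expression $\sum_{i\in D}c_i\,g_i^\gamma(D)$ with one context $\gamma$, one nonempty set $D$, and coefficients in $[-1,1]$ that are multiples of $1/6$.

**Proposition 6.** *Consider forms over a disjoint union $M\cup W$ in which $c_i=\pm1$ for all $i\in D\cap M$. One can construct twelve strict examples per form, over the issues $M\cup(W\times\mathbb Z_{12})$, such that:*

*(a) If a UI-FP or CI-FP forest makes all the forms positive, then a forest of the same class is consistent with the examples.*

*(b) If a CI-FP forest of $N$ trees is consistent with the examples, then some profile of size $N$ makes all the forms positive.*

*Proof.* For a form $L$, let $\hat D=(D\cap M)\cup((D\cap W)\times\mathbb Z_{12})$. For each $s\in\mathbb Z_{12}$ create an example $\alpha\succ\beta$ whose outcomes equal $\gamma$ outside $\hat D$ and are complementary on $\hat D$. For $i\in D\cap M$, put $\alpha_i=1$ exactly when $c_i=1$. For $i\in D\cap W$, give $\alpha$ value 1 on exactly the copies $(i,s+1),\dots,(i,s+6+6c_i)$.

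A tree with fixed preferences decides this example by the first issue of $\hat D$ on the path of $\gamma$, in favor of the outcome with value 1. If there is no such issue, it is indifferent.

(a) Replace each tree by twelve copies, renaming every $i\in W$ to $(i,s')$ in copy $s'$. Each example of $L$ then has margin $12L$.

(b) Take the list of issues on the path of each context, rename each $(i,s')$ to $i$, and keep only first occurrences. This gives a profile. A tree whose list first meets $D$ at $i$ contributes $12c_i$ to the sum of the twelve margins. That sum is therefore $12L$, and it is positive. □

Call a set $D$ *balanced* if $|D\cap M|$ is even and all nonempty sets $D\cap B_j$ have the same size. A *constraint* is an inequality $L\ge0$, where $L$ is a form on a balanced set with coefficient zero on every issue of $M$. A list is *overloaded* if it contains more than $k$ issues of some block.

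A *head* is a list consisting of exactly $k$ issues from each block, in any order. A *CI-FP* tree is *regular* if all its paths begin with the same head and test no further issue of $M$.

**Proposition 7.** *Let $S$ be a set of constraints over a disjoint union $M\cup A$, let $u\in A$, and let $0<\delta<1$. There is a set $\mathcal E$ of strict examples over $\ell b+12|A|+O(1+\log(\ell/\delta))$ issues with the following properties. For $\kappa=1$, it can be computed in polynomial time.*

*(a) Suppose a forest of regular trees satisfies $S$ and has $g_u^\gamma(\{u\})>0$ in every context. Then a CI-FP forest is consistent with $\mathcal E$. It can be chosen UI-FP if the given forest is.*

*(b) Suppose a CI-FP forest of $N$ trees is consistent with $\mathcal E$. Then there is a profile of size $N$ over $M\cup A$ such that*

- *$\rho:=\max_\gamma g_u^\gamma(\{u\})\ge1$;*
- *$L\ge-\delta\rho$ for every constraint $L\geq 0$ in $S$;*
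- *each context has at most $\delta\rho$ overloaded lists.*

*Proof.* Let $r$ be the least integer with $2^{1-r}\ell b2^{b+3}\le\delta$. Add an issue $e$, which will mark the end of a list, and issues $Z=\{z_0,\dots,z_r\}$, which will supply a small slack. Write $D+e$ for $D\cup\{e\}$.

We first define a set $S'$ of forms. For each constraint of $S$ on a set $D$, add $e$ to $D$ with coefficient zero and split $D\cap M$ into equal halves. Give one half coefficient $1$ and the other $-1$, in both possible ways. Put the two resulting forms in $S'$.

Next let $c=k/(2b-k)$, which is $1/3$ or $1/2$. Suppressing the context, define
$$\Phi_Q=\sum_{a\in Q}g_a(Q+e)-g_e(Q+e),\qquad \Psi_a=c\,g_e(\{a,e\})-g_a(\{a,e\}).$$
For every context and every block $B$, put in $S'$ the forms $\Phi_B$ and $-\Phi_B$, all $\Psi_a$ with $a\in B$, and all $\Phi_Q$ with $Q\subseteq B$ and $|Q|=h+1$.

For each form $\sum_{i\in D}c_ig_i(D)$ of $S'$, we demand in its context that
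$$\sum_{i\in D}c_i\,g_i(D\cup Z)+g_{z_0}(D\cup Z)>0, \tag{3}$$
$$\tfrac12 g_{z_{s+1}}(D\cup Z)-g_{z_s}(D\cup Z)>0\qquad(0\le s<r). \tag{4}$$
With $U=\{u,e\}\cup Z$, we also demand in every context that
$$g_u(U)-\sum_{z\in Z}g_z(U)>0. \tag{5}$$
Let $\mathcal E$ be the examples that Proposition 6 gives for (3)–(5).

(a) Append a test of $e$ to every path. Add trees consisting of a head followed by $e$ until all possible heads occur equally often. If there are now $n_0$ trees, add $n_0$ trees that test only $e$.

For $i\in A$, the new count $g_i(D+e)$ equals the old count $g_i(D)$. If $D$ is balanced, the counts $g_a(D+e)$ for $a\in D\cap M$ are all equal. This is because the distribution of heads is invariant under permuting the blocks and permuting issues within a block. The added $\pm1$ terms therefore cancel, and the forms derived from $S$ are nonnegative.

Every head meets every set of $h+1$ issues in a block. So each $\Phi$ in $S'$ equals $n_0-n_0=0$. Also,
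$$\Psi_a=c\,(2n_0-n_0k/b)-n_0k/b=0.$$
Thus all forms of $S'$ are nonnegative. Take $3^{r+1}$ copies of this forest and, for each $s$, add $3^s$ trees that test only $z_s$. Then (3)–(5) hold, and Proposition 6(a) applies.

(b) Proposition 6(b) gives a profile $P^+$ satisfying (3)–(5). Cut each list just before its first issue in $Z$, if any, to obtain $P'$. Cut again just before $e$, if present, to obtain $P$. A count on $D$ in $P$ equals the corresponding count on $D+e$ in $P'$, and on $(D+e)\cup Z$ in $P^+$. Hence $P$ satisfies (2). By (5), its value of $\rho$ is at least 1. Put $\eta=2^{1-r}\rho$.

Every set $D$ used in $S'$ contains $e$. A list of $P^+$ counted by $g_{z_r}(D\cup Z)$ therefore first meets $U$ at $u$ or in $Z$. By (5), there are fewer than $2\rho$ such lists. By (4), $g_{z_0}(D\cup Z)<\eta$. By (3), every form of $S'$ is at least $-\eta$ on $P'$. Averaging the two forms derived from a constraint gives $L\ge-\eta\ge-\delta\rho$ on $P$.

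It remains to count overloaded lists. Fix a context and a block $B$. For a list of $P'$, let $J$ be the set of its issues in $B$ that survive in $P$, and put $j=|J|$.

The list contributes at most $-1$ to $\Phi_Q-\Phi_B$ if $J$ is nonempty and misses $Q$. Otherwise it contributes zero. Since $\Phi_Q-\Phi_B\ge-2\eta$, at most $2\eta$ lists are of the first kind. If $0<j<k$, then $J$ misses some $Q$ of size $h+1$. Hence at most $2^{b+1}\eta$ lists have $0<j<k$.

Now consider
$$\sum_{a\in B}\Psi_a+cb\,\Phi_B\ \ge\ -2b\eta .$$
A list with $j=0$ contributes zero to the left side. A list with $j>0$ contributes at most
$$c(b-j)-j+cb=(1+c)(k-j).$$
This is at most $2b$ when $j<k$, zero when $j=k$, and at most $-1$ when $j>k$. So the number of lists with $j>k$ is at most
$$2b\eta+2b\cdot2^{b+1}\eta\le b2^{b+3}\eta.$$
Summing over the $\ell$ blocks gives at most $\delta\rho$ overloaded lists. □

### The CONSLEARN Problem

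**Theorem 8.** CONSLEARN *is NP-complete for UI-FP forests and for CI-FP forests, even when all examples are strict.*

*Proof.* (Membership) The vector of margins on $\mathcal E$ is a nonnegative combination of the vote vectors of the trees. By Carathéodory's theorem, at most $m$ distinct trees are needed. *UI-FP* trees are given by lists, and *CI-FP* trees can be pruned as in Theorem 5. Guess the trees and find nonnegative rational weights by linear programming. Scaling turns the weights into multiplicities.

(Hardness) We reduce from satisfiability of $n$ clauses, each containing four distinct variables. This is NP-complete, as one sees by splitting each clause of a 3-SAT instance on a new variable.

Take $\kappa=h=1$ and $A=\{u\}$, and let each block consist of the two literals of a variable. For each clause $C$, impose $-g_u(C\cup\{u\})\ge0$. The set $C\cup\{u\}$ is balanced. Apply Proposition 7 with $\delta=1/(n+2)$.

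If the formula is satisfiable, take the *UI-FP* tree that tests the true literals and then $u$. It meets the hypothesis of part (a), so a consistent *UI-FP* forest exists.

If a consistent *CI-FP* forest exists, part (b) gives $\rho$ lists containing $u$. At most $(n+1)\delta\rho<\rho$ of them are overloaded or counted by some $g_u(C\cup\{u\})$. Any other one contains a literal of every clause and no two complementary literals. So the formula is satisfiable. □

### The Number of Trees

We now use Proposition 7 to make a count double at each step of an exponentially long walk.

**Theorem 9.** *We have $N_{\text{UI-FP}}(p)=2^{2^{(1+o(1))p}}$ and $N_{\text{CI-FP}}(p)=2^{3^{(1+o(1))p}}$. The lower bounds hold with strict examples alone.*

*Proof.* Put $\kappa=1$ for *UI-FP* and $\kappa=2$ for *CI-FP*.

(Upper bound) Form the matrix with entries $s_T(\alpha,\beta)$, with a row for each example and a column for each tree of the class. By the necessity arguments in Theorem 2, its rank is at most $d=p(\kappa+1)^{p-1}$.

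Consider the polyhedron of nonnegative weights on trees that give margin at least 1 to strict examples and margin 0 to the others. If nonempty, it has a vertex. The nonzero coordinates of a vertex solve a nonsingular system of order at most $d$, with entries and right sides in $\{0,\pm1\}$. Multiply the vertex by the absolute value of the determinant. By Cramer's rule and Hadamard's inequality, the result is a consistent forest of at most $d^{1+d/2}$ trees.

(Lower bound) Fix an even $h\geq2$.

*Digits.* A *digit* is a map from a $k$-subset of $\{1,\dots,b\}$ to $\{0,\dots,\kappa-1\}$. The number of digits is
$$q=\binom bk\kappa^k\ge\frac{(\kappa+1)^b}{b+1},$$
because $q$ is the largest term in the binomial expansion of $(\kappa+1)^b$.

We claim that the digits can be numbered $0,\dots,q-1$ so that consecutive ones have a common extension. This is trivial for $\kappa=1$. For $\kappa=2$, let $\omega_1,\dots,\omega_{2^b}$ be a Gray code of $\{0,1\}^b$. For each $s<2^b$, there are $\binom{b-1}{k}\ge2^h$ digits extended by both $\omega_s$ and $\omega_{s+1}$. Each digit has only $2^h$ extensions. By Hall's theorem, we can choose such a digit $d_s$ for each $s$, all distinct. Put each remaining digit in one group $G_s$ such that $\omega_s$ extends it. The order $G_1,d_1,G_2,d_2,\dots,G_{2^b}$ proves the claim.

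*Types.* A *type* is a word $t\in\{0,\dots,q-1\}^\ell$. Reading digit $j$ in block $B_j$ makes it a partial assignment on $M$, with domain $H(t)$. List the types as $t_0,t_1,\dots$ in reflected Gray order. Consecutive types then differ in one digit, by one, and the first digit never decreases. In particular, some context extends both $t_i$ and $t_{i+1}$.

Choose a $k$-set $H^*$ other than the domain of digit $q-1$. Call a type *initial* if all its digits have domain $H^*$. Every context extends exactly one initial type. Every initial type is followed by at least $q^{\ell-1}$ types.

*Constraints.* Let $X=\{x_0,\dots,x_{q-1}\}$ and $A=X\cup\{u\}$. The *marker* $x(t)\in X$ is indexed by the sum of the digits of $t$ modulo $q$. Types differing in exactly one digit have different markers. Put $E(t)=(M\setminus H(t))\cup X$. If $t_i$ and $t_{i+1}$ differ in digit $j$, put $D_i=E(t_i)\setminus B_j$. We impose four families of constraints.

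1. $g_u^\gamma((B_j\setminus H)\cup\{u\})\le0$, for all $\gamma$, all $j$, and all $k$-sets $H\subseteq B_j$ other than the copy of $H^*$.
2. $g_u^\gamma(E(t)\cup\{u\})\le0$, for all initial $t$ and all $\gamma$ extending $t$.
3. $g_x^\gamma(E(t))\le0$, for all $t$, all $\gamma$ extending $t$, and all $x\in X\setminus\{x(t)\}$.
4. $\frac12g^\gamma_{x(t_{i+1})}(D_i)-g^\gamma_{x(t_i)}(D_i)\ge0$, for all $i$ and all $\gamma$ extending both $t_i$ and $t_{i+1}$.

Each of these sets meets each block in $0$ or $h$ issues, so it is balanced. Apply Proposition 7 with $\delta=1/(2(\ell q+2q+3))$. This gives strict examples over $p=\ell b+O(\log\ell)$ issues.

*A consistent forest exists.* For each $i$, take $2^i$ copies of the following tree. It tests the issues of $H(t_i)$ in a fixed order on every path. If their values agree with $t_i$, it then tests $x(t_i)$, followed by $u$ when $t_i$ is initial. For $\kappa=1$ we use this continuation on every branch. That makes the tree *UI-FP* without changing its list in the only context.

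These trees are regular, and every context has a list containing $u$. In such a list, $u$ follows a marker and every copy of $H^*$. This gives constraints 1 and 2.

In a context extending $t$, only trees of type $t$ first meet $E(t)$ at a marker. This gives constraint 3.

In constraint 4, a tree that first meets $D_i$ at a marker has a type agreeing with $t_i$ outside digit $j$. Its marker determines that digit. The two counts are therefore $2^{i+1}$ and $2^i$, and the constraint holds. Proposition 7(a) now gives a consistent forest of the required class.

*Every consistent forest is large.* Given a consistent forest of $N$ trees, take the profile from Proposition 7(b). Define
$$f(t)=g^\gamma_{x(t)}(E(t)),$$
where $\gamma$ extends $t$. By (2), the choice of $\gamma$ does not matter.

We first show that $f$ nearly doubles at each step. Let $\gamma$ extend $t_i$ and $t_{i+1}$, which differ in digit $j$. Since $D_i\subseteq E(t_i)$, constraint 4 gives
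$$g^\gamma_{x(t_{i+1})}(D_i)\ge2f(t_i)-2\delta\rho .$$
Take a list counted on the left that is not overloaded. Its issues in $B_j$ lie in some $k$-set $H$. Let $t'$ be $t_i$ with digit $j$ replaced by $\gamma|_H$. Then the list is counted by $g^\gamma_{x(t_{i+1})}(E(t'))$. For $t'=t_{i+1}$ this count is $f(t_{i+1})$. For each of the at most $q-1$ other choices of $t'$, it is at most $\delta\rho$ by constraint 3. Allowing $\delta\rho$ for overloaded lists, we obtain
$$f(t_{i+1})\ge2f(t_i)-(q+2)\delta\rho. \tag{6}$$

Next we find a starting point. Choose $\gamma$ with $g_u^\gamma(\{u\})=\rho$, and let $t$ be the initial type that it extends. From the $\rho$ lists containing $u$, discard those that are overloaded, those counted in constraint 1 for $\gamma$, and those counted in constraints 2 and 3 for $t$ and $\gamma$. At most $(\ell q+q+1)\delta\rho$ lists are discarded.

A remaining list has its issues from each block inside some $k$-set. By constraint 1, that set must be the copy of $H^*$, so the list avoids $M\setminus H(t)$. By constraint 2 it meets $E(t)$, and by constraint 3 it first does so at $x(t)$. Hence
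$$f(t)-(q+2)\delta\rho\ \ge\ \rho-(\ell q+2q+3)\delta\rho\ =\ \rho/2\ \ge\ 1/2 .$$

By (6), the quantity $f-(q+2)\delta\rho$ at least doubles at each of the at least $q^{\ell-1}$ steps after $t$. Since $f\le N$, we have $N\ge2^{q^{\ell-1}-1}$.

Adding issues that are 0 in all examples does not reduce the number of trees needed, so the bound extends to all large $p$. Letting $\ell\to\infty$ gives
$$\liminf_{p\to\infty}\frac{\log_2\log_2N_K(p)}{p}\ \ge\ \frac{\log_2q}{b}\ \ge\ \log_2(\kappa+1)-\frac{\log_2(b+1)}b .$$
Letting $h\to\infty$ completes the proof. □

Every tree built in the proof of Proposition 7(a) decides every example, because each of its paths tests a copy of $e$ or of an issue in $Z$. These trees can therefore be extended to test all issues without changing any vote on $\mathcal E$. Consequently, the hardness in Theorem 8 and the lower bounds in Theorem 9 also hold for complete trees, including ordinary lexicographic strategies in the *UI-FP* case.

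## Conclusions and Future Work

The only restriction on a majority of general PLP-trees is linear separability on each face. Restricting the trees to *UI-CP* or *CI-UP* loses no expressive power. Fixing the preferences makes consistency NP-complete and can force doubly exponentially many trees.

The table summarizes the results. In the column for single trees, the *UI-CP* entry is Theorem 5, and the other entries are due to Liu and Truszczynski (2015).

| Class | CONSLEARN, one tree | CONSLEARN, forest | $N_K(p)$ |
|---|---|---|---|
| UI-FP | P | NP-complete | $2^{2^{(1+o(1))p}}$ |
| CI-FP | P | NP-complete | $2^{3^{(1+o(1))p}}$ |
| UI-UP | P | P | $p^{(1/2+o(1))p}$ |
| CI-UP | NP-complete | P | $p^{(1/2+o(1))p}$ |
| UI-CP | NP-complete | P | $p^{(1/2+o(1))p}$ |
| CI-CP | P | P | $p^{(1/2+o(1))p}$ |

We do not know whether doubly exponential forests remain necessary when the entire majority relation is transitive. It is also open how well the smallest consistent forest can be approximated for the four tractable classes.
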